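# A FACTOR-TWO LAW FOR THE $l_0$ LIMIT OF LOG-SUM INTERPOLATION

Claude

*Autonomous unpublished manuscript*

With more covariates than observations, $l_0$-penalized least squares ends its path in a tie among all saturated models. The log-sum approximation breaks this tie in favor of the interpolator whose nonzero coefficients have the smallest product. We determine the prediction error of this tuning-free estimator under Gaussian designs. It implicitly selects a model by an explicit information criterion, and its error is asymptotically twice that of least squares on that model. This holds at every noise level, with up to $(1-c)n$ arbitrary coefficients. For signals in a log-sum ball, away from phase transitions, the error is also twice the smallest error attainable by an oracle that knows the noise level and the magnitudes of the coefficients.

**1. Introduction.** Suppose that

$$y=X\beta^*+\varepsilon, \tag{1.1}$$

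where $X$ is an $n\times p$ matrix of independent $N(0,1)$ entries, $p>n$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. To find the posterior mode under a spike and slab prior, Yen [15] minimizes

$$\|y-X\beta\|^2+\lambda\|\beta\|^2+\rho\sum_{j=1}^p\frac{\log(1+|\beta_j|/\tau)}{\log(1+1/\tau)} \tag{1.2}$$

and defines the BAVA-MIO estimator as the limit of the minimizer as $\tau\to0$.

The last sum converges to $\|\beta\|_0$, but the limiting estimator retains more than the $l_0$ norm. Take $\lambda=0$ and $\rho$ small. Any $n$ covariates fit the data exactly, so the $l_0$ objective cannot distinguish among $\binom pn$ models. The limit of (1.2) chooses the one with the smallest product of absolute coefficients. How well does this choice predict?

One might expect it to predict badly. It rewards tiny coefficients, which seems to work against the true covariates, and it has no parameter through which the noise level or the sparsity could enter. We show that it nevertheless finds the signal down to the information-theoretic threshold, and that interpolating the rest of the response costs a factor of exactly two.

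Sections 2 and 3 give the notation and the estimator. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 records their limits. Proofs are in the appendices.

**2. Notation.** We write $\|\cdot\|$ for the $l_2$ norm and $\mathrm{PE}(\beta)=\sigma^2+\|\beta-\beta^*\|^2$ for the prediction error. The quantities $p,\sigma,\beta^*$ may depend on $n$. Label the covariates so that $|\beta_1^*|\ge|\beta_2^*|\ge\cdots$. For an index set $S$, put

$$w_S=y-X_S\beta_S^*,\qquad D_S=\sigma^2+\sum_{j\notin S}\beta_j^{*2},\qquad D(k)=D_{\{1,\dots,k\}}.$$

Then $w_S\sim N(0,D_SI_n)$ is independent of $X_S$. Further let

$$L=\log\frac pn,\qquad N=\frac n{2L},\qquad \Lambda=L+\log L+1+\frac12\log\frac2\pi,\qquad T=\{1,\dots,\lfloor L^2n\rfloor\},$$

and $I(x)=x-1-\log x$. The letters $c,C$ denote positive constants. Terms $o(\cdot)$ are deterministic and uniform over the sets and parameters in question. "W.h.p." means with probability tending to one.

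**3. The estimator.** Almost surely, every set $B$ of $n$ indices supports exactly one solution $\beta^B$ of $X\beta=y$, and no solution has fewer than $n$ nonzero entries. For $\tau\ge0$ define

$$\ell_\tau(B)=\sum_{j\in B}\log(\tau+|\beta_j^B|),\qquad \widehat B\in\arg\min_B\ell_\tau(B),\qquad\widehat\beta=\beta^{\widehat B}.$$

When $\tau=0$ we call $\widehat\beta$ the *minimum-product interpolator*.

PROPOSITION 3.1. *Almost surely the following hold.*

(i) *For $\tau>0$, the vectors $\widehat\beta$ are exactly the minimizers of $\sum_j\log(1+|\beta_j|/\tau)$ subject to $X\beta=y$.*

(ii) *For $\lambda=0$ and every sufficiently small $\rho>0$, each limit point as $\tau\to0$ of minimizers of (1.2) is a minimum-product interpolator.*

**4. Asymptotic analysis.** Throughout we allow any $0\le\tau\le\sigma n^{-1/2}L^{-3L}$, and we use two conditions.

ASSUMPTION 1. $L\to\infty$ and $L=O(n^{1/3})$.

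ASSUMPTION 2. $D(\lfloor(1-c_0)n\rfloor)\le C_0\sigma^2$ for constants $c_0\in(0,1)$ and $C_0$.

Assumption 2 places no restriction on the largest $(1-c_0)n$ coefficients. It also covers all dense signals with bounded signal-to-noise ratio.

Let $\mathcal M=\{S:|S|\le(1-c_0/2)n\}$. For $S\in\mathcal M$, write $m=n-|S|$ and define

$$\Phi(S)=\frac n2\log\frac{D_S}n+\sum_{j\in S}\log\Big(1+\frac{|\beta_j^*|}{\sqrt{D_S/n}}\Big)-m\Lambda+\frac m2\log\frac mn. \tag{4.1}$$

This deterministic criterion combines a measure of fit, a log-sum function at the scale of the standard error, and a charge of about $\Lambda$ per covariate. Let $\Phi^*=\min_{\mathcal M}\Phi$. Least squares on a prespecified model $S\in\mathcal M$ has prediction error $(1+o_P(1))R(S)$, where

$$R(S)=\frac{nD_S}{n-|S|}.$$

THEOREM 4.1. *Let Assumptions 1 and 2 hold, and put $\widehat S=\widehat B\cap T$. Then $\widehat S\in\mathcal M$ w.h.p., and*

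$$\Phi(\widehat S)=\Phi^*+o_P(n),\qquad \ell_0(\widehat B)=\Phi^*+o_P(n),\qquad \frac{\mathrm{PE}(\widehat\beta)}{R(\widehat S)}\xrightarrow{P}2 .$$

For pure noise, the prediction error is thus $(2+o_P(1))\sigma^2$. The geometric mean of the $n$ nonzero $|\widehat\beta_j|$ is then $(1+o_P(1))\,\sigma\sqrt{\pi n/2}\,/(epL)$.

COROLLARY 4.1. *Let Assumption 1 hold. Suppose $\beta^*$ has $k\le(1-c_0)n$ nonzero entries of equal magnitude, and that $s=\|\beta^*\|^2/\sigma^2$ is bounded away from zero. Put $\Theta=(n-k)\log(1+s)/(2kL)$. Then*

$$\mathrm{PE}(\widehat\beta)=(2+o_P(1))\times\begin{cases}\sigma^2n/(n-k)&\text{if }\liminf\Theta>1,\\ \sigma^2+\|\beta^*\|^2&\text{if }\limsup\Theta<1.\end{cases}$$

For bounded $s$, the boundary is $n\sim2k\log(p/k)/\log(1+s)$, the all-or-nothing threshold of [8, 12]. The corollary also allows $k$ proportional to $n$. In that range $l_1$ minimization fails even without noise, because $p/n\to\infty$.

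We next compare $\widehat\beta$ with all other estimators. Let

$$J(k)=k/N+\log(D(k)/\sigma^2),\qquad J^*=\min_kJ(k).$$

ASSUMPTION 3. $\sum_j\log(1+N\beta_j^{*2}/\sigma^2)=O(N)$.

ASSUMPTION 4. There is a constant $d^*$ such that $D(k_n)/\sigma^2\to d^*$ whenever $J(k_n)-J^*\to0$.

Assumption 3 holds in particular if $\|\beta^*\|=O(\sigma)$. Assumption 4 excludes signals lying exactly at a phase transition.

THEOREM 4.2. *Let Assumptions 1, 3 and 4 hold.*

(i) $\mathrm{PE}(\widehat\beta)/\sigma^2\to2d^*$ *in probability.*

(ii) *Let the true coefficient vector be a uniformly random signed permutation of $\beta^*$, and consider estimators, possibly randomized, that are given $\sigma$ and the sorted magnitudes. Every such estimator satisfies $\mathbb P(\mathrm{PE}/\sigma^2<d^*-\delta)\to0$ for all $\delta>0$. One of them satisfies $\mathrm{PE}/\sigma^2\to d^*$ in probability.*

The supplement to [15] identifies the log-sum function with the generalized Pareto density of shape one. The quantiles of that law decay like $1/j$, so consider $|\beta_j^*|=a\sigma\sqrt N/j$ with $a>0$ fixed. The sum in Assumption 3 is at most $\pi aN$, and $J(\lfloor xN\rfloor)\to x+\log(1+a^2/x)$. This limit is strictly convex and is minimized where $x(x+a^2)=a^2$. Hence

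$$\mathrm{PE}(\widehat\beta)/\sigma^2\xrightarrow{P}\tfrac12\big(a+\sqrt{a^2+4}\big)^2,$$

and the oracle attains half of this value.

**5. Relation to earlier work.** Logarithmic criteria for choosing a solution of $X\beta=y$ were proposed by Rao and Kreutz-Delgado [11] and Candès et al. [2]. To our knowledge, the prediction error of the minimum-product solution has not been studied.

Muthukumar et al. [10] and Chatterji and Long [3] bounded the error of sparse interpolators without identifying constants. For the $l_1$ norm, Wang et al. [14] obtained the sharp excess error $\sigma^2/L$ for signals with $O(n/L^5)$ nonzero entries, and Li and Wei [7] treated $p$ proportional to $n$. Adamczak et al. [1] give bounds for $l_q$ norms with $q>1$. Theorem 4.1 gives the exact constant for a nonconvex interpolator, for sparsity up to $(1-c_0)n$ and on both sides of the recovery threshold.

The closest work in spirit is that of Manoj and Srebro [9]. They showed that the shortest program interpolating noisy binary labels has the error of the nearest neighbor rule. For squared loss, that rule has twice the Bayes error [4]. We follow the two-step plan of [9, 14]: construct one cheap interpolator, then control all interpolators that are as cheap. Here the optimal value contains a term of order $nL$, and it must be found to within $o(n)$.

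The criterion $J$ is due, for finitely supported priors, to Luneau et al. [8]. They derived the Bayes error when the proportion of nonzero coefficients is $p^{-a}$ with $a<1/9$. Theorem 4.2(ii) extends their formula in the linear model, using a truncated moment argument of the kind in Reeves et al. [12]. Second moments were used to fit noise by sparse vectors in [5, 13]. For exact fitting we combine them with Kaufman's energy method [6].

**6. Concluding remarks.** The results concern global minimizers, isotropic Gaussian designs and $\lambda=0$. They do not show that majorization–minimization reaches $\widehat\beta$. Our error terms decay only as small powers of $1/L$, and we do not know whether the factor two persists for bounded $p/n$.

## APPENDIX A: PROOF OF PROPOSITION 3.1

*Proof of Proposition 3.1.* Both problems are coercive, so minimizers exist. The log-sum function is strictly concave on each face of an orthant. The active columns of a minimizer are therefore linearly independent, since otherwise a small move along a null vector, in one of the two directions, would lower the objective. This gives (i), and shows that minimizers of (1.2) stay bounded as $\tau\to0$.

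For (ii), let $\rho n$ be smaller than the residual sum of squares of every model with fewer than $n$ covariates. Comparison with any $\beta^B$ shows that a limit point $\bar\beta$ satisfies $\|y-X\bar\beta\|^2+\rho\|\bar\beta\|_0\le\rho n$. Hence $\bar\beta=\beta^{\bar B}$ for some $\bar B$. Along the subsequence, the minimizers $\beta$ eventually have support $\bar B$, and $\sum_{j\in\bar B}\log(\tau+|\beta_j|)\le\ell_\tau(B)$ for every $B$. Let $\tau\to0$. □

## APPENDIX B: NULL VECTORS WITH SMALL PRODUCT

LEMMA B.1. *Let Assumption 1 hold and let $W$ be an $(n-1)\times p$ standard Gaussian matrix. W.h.p., $\ker W$ contains at least $e^{n/2-o(n)}$ unit vectors with pairwise inner products $o(1)$, each having $n+1$ nonzero entries and satisfying*

$$\sum_{j:u_j\ne0}\log\big(n^{-1/2}L^{-2L}+|u_j|\big)\le-n\Lambda-\frac n2\log n+o(n). \tag{B.1}$$

*Proof of Lemma B.1.* **Step 1: a spike and slab law.** Put $\alpha=L^{-1/3}$ and $\delta=L^{-1/4}$. Define $\eta$ by

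$$(1-\alpha)/\eta=\Lambda+\tfrac12\log(3/\alpha),$$

so that $L+\alpha L\le1/\eta=(1+o(1))L$. Let

$$f(b)=(1-\alpha)\frac\eta2|b|^{\eta-1}+\frac\alpha2,$$

and let $\xi$ have density $f$ on $[-1,1]$. Then

$$\mathbb P(|\xi|<b)\le b^\eta,\qquad \mathbb E\xi^2\sim\frac\alpha3,\qquad \mathbb E\log|\xi|=-\frac{1-\alpha}\eta-\alpha. \tag{B.2}$$

Since $f(b)\le\frac\eta2|b|^{\eta-1}(1+|b|^{1-\eta}/\eta)$ and $\mathbb P(|\xi|>L^{-3})=O(\alpha)$,

$$\mathbb E\log f(\xi)\le\log\frac\eta2+\frac{1-\alpha}\eta-1+o(1). \tag{B.3}$$

Let $\mu$ be the law on $\mathbb R^p$ with independent coordinates, each distributed as $\xi$ with probability $\kappa=n/p$ and zero otherwise. Put $b_0=n^{-2/\eta}$. Let $\mathcal Z$ be the compact set of vectors with exactly $n+1$ nonzero entries, whose moduli lie in $[b_0,1]$ and have empirical distribution within Kolmogorov distance $n^{-2/5}$ of the law of $|\xi|$. Stirling's formula and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mu(\mathcal Z)\ge1/n$.

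Every function $\psi$ averaged below has variation $O(L\log n)$ on $[b_0,1]$ and satisfies $|\psi(b)|\le C(L+\log(1/b))$. Integration by parts therefore gives, uniformly in $z\in\mathcal Z$,

$$\sum_{j:z_j\neq0}\psi(|z_j|)=(n+1)\,\mathbb E\psi(|\xi|)+o(n). \tag{B.4}$$

For $\psi(b)=b^2$ the error is $O(n^{3/5})$. Hence $\|z\|=(1+o(\delta))R_0$, where $R_0^2=(n+1)\mathbb E\xi^2\sim\alpha n/3$.

Let $\nu$ be the law of $u=z/\|z\|$ under $\mu(\cdot\mid\mathcal Z)$. By (B.2),

$$\mathbb E\log(1+L^{-2L}/|\xi|)\le L^{-2L\eta}\int_0^\infty(e^x-1)^{-\eta}dx=o(1).$$

With (B.2) and (B.4), this shows that every such $u$ satisfies (B.1).

**Step 2: small balls.** We claim that, for $z\in\mathcal Z$, $|a-1|\le\delta$ and $0<s\le L^{-2}$,

$$\int e^{-\|az-z'\|^2/s^2}\mu(dz')\le\Big(\frac{s\sqrt n}{\sqrt2\,eR_0}\Big)^{n+1}e^{o(n)}. \tag{B.5}$$

The integral is a product of coordinate factors $F_j\le1$. Put $t=Ls\le1/L$. If $z_j=0$, then $F_j\le1-\kappa(1-t^\eta-e^{-L^2})$. These coordinates together contribute at most $\exp\{-n+nt^\eta+o(n)\}$.

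For $b=|z_j|>0$, set

$$G_j=\kappa\sqrt\pi\,s f(b)\ \ge\ \frac{e^{-L}s\,b^{\eta-1}}{2L}.$$

Suppose $b\ge t$. Where $|z_j'|\ge(1-2\delta)b$ we have $f(z_j')\le f(b)/(1-2\delta)$. Elsewhere, including at the atom, $|az_j-z_j'|\ge\delta b$. Since $b/s\ge L$,

$$F_j\le\frac{G_j}{1-2\delta}+e^{-\delta^2b^2/s^2}\le(1+4\delta b^{-\eta})G_j .$$

If $b<t$, we use $F_j\le1$ and the lower bound on $G_j$. In both cases,

$$F_j\le(1+4\delta b^{-\eta})\,e^{\psi_t(b)}G_j,\qquad \psi_t(b)=\mathbb I(b<t)\{L+3\log L+\log(b/t)\}.$$

Now $\mathbb E\log(1+4\delta|\xi|^{-\eta})\le\int_0^1\log(1+4\delta/x)\,dx=o(1)$. Because $1/\eta\ge L+L^{2/3}$, we also have

$$\mathbb E\psi_t(|\xi|)=(1-\alpha)t^\eta(L+3\log L-1/\eta)+\alpha t(L+3\log L-1)\le-t^\eta+2\alpha .$$

This cancels the term $nt^\eta$ above. By (B.4), the integral is at most $e^{-n+o(n)}\prod_{z_j\ne0}G_j$. Substituting (B.3) and the definitions of $\eta$ and $\Lambda$ gives (B.5).

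**Step 3: energy.** Let $u,u'$ be independent draws from $\nu$, arising from $z,z'$. Put $q=\langle u,u'\rangle$ and $\mathcal K=(1-q^2)^{-(n-1)/2}$.

Fix $\zeta\le L^{-2}$ and take $s=\zeta R_0\sqrt{2/n}\le L^{-2}$. Consider a grid of spacing $s/R_0$ in $[1-\delta,1+\delta]$. It has at most $\sqrt n/\zeta$ points. If $q>0$ and $1-q^2\le\zeta^2$, some grid point $a$ satisfies

$$\|az-z'\|^2\le\zeta^2\|z'\|^2+2s^2\le(n/2+o(n))s^2.$$

Markov's inequality, (B.5) and symmetry give $\mathbb P(1-q^2\le\zeta^2)\le\zeta^ne^{-n/2+o(n)}$. Integrating over $\zeta$,

$$\mathbb E[\mathcal K;\,1-q^2\le L^{-4}]\le e^{-n/2+o(n)}.$$

Call $u,u'$ *close* if their supports share more than $\alpha^2n/64$ indices. The supports are uniformly distributed, so they share at least $i$ indices with probability at most $(e(n+1)^2/(pi))^i$. Thus $\mathbb P(\text{close})\le\exp(-cnL^{1/3})$. Since $\mathcal K\le L^{2n}$ when $1-q^2>L^{-4}$,

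$$\mathbb E[\mathcal K;\text{ close}]\le e^{-n/2+o(n)}. \tag{B.6}$$

We have $\|u\|_\infty^2\le4/(\alpha n)$. A pair that is not close therefore has $|q|\le\alpha/16$ and $V=\sum_ju_j^2u_j'^2\le1/(4n)$. For such a pair $\mathcal K\le e^{nq^2}$, whose average over the independent signs is at most $(1-2nV)^{-1/2}\le1+2nV$. As $\mathbb EV=1/p$,

$$\mathbb E[\mathcal K;\text{ not close}]\le1+2n/p. \tag{B.7}$$

**Step 4: second moment.** For $0<\epsilon\le1/n$, define the random measure

$$\nu_\epsilon(du)=\frac{\mathbb I(\|Wu\|\le\epsilon)}{\mathbb P(\chi^2_{n-1}\le\epsilon^2)}\,\nu(du).$$

Its mean is $\nu$. The density of $(Wu,Wu')$ is at most $(2\pi)^{-(n-1)}\mathcal K$, so $\mathbb E[\nu_\epsilon\otimes\nu_\epsilon]\le e^{\epsilon^2}\mathcal K\,\nu\otimes\nu$. Apply Chebyshev's and Markov's inequalities with (B.6) and (B.7). With probability $1-o(1)$, uniformly in $\epsilon$, the total mass of $\nu_\epsilon$ is at least $1/2$ and close pairs have mass at most $\Delta=e^{-n/2+o(n)}$.

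On this event, the points whose close neighborhood has mass at most $4\Delta$ carry mass at least $1/4$. Choosing them greedily gives at least $1/(16\Delta)$ points with $\|Wu\|\le\epsilon$, no two of them close. The events that such points exist decrease as $\epsilon\downarrow0$. On their intersection, compactness supplies the required null vectors. □

## APPENDIX C: PROOF OF THEOREM 4.1

From now on we rescale so that $\sigma=1$. Put $K=\exp(L^{1/3})$. Assumption 2 gives

$$\max_{j\notin T}\beta_j^{*2}\le C/(L^2n). \tag{C.1}$$

Let $\Phi(S,D)$ be (4.1) with $D$ in place of $D_S$. Two properties follow directly from the formula.

(P1) $0\le\partial\Phi(S,D)/\partial\log D\le n/2$.

(P2) Within $\mathcal M$, adding to $S$ an index with $\beta_j^{*2}\le KD/n$ raises $\Phi(S,D)$ by $L+O(\log K)$.

For $S\in\mathcal M$, let the rows of $Q_S$ and $P_S$ be orthonormal bases, depending only on $X_S$, of the column space of $X_S$ and of its orthogonal complement. We use the classical multivariate $t$ law of the least squares error: if $z\sim N(0,I_{|S|})$ is independent of $X_S$, then

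$$(Q_SX_S)^{-1}z\overset d=g/\chi, \tag{C.2}$$

where $g\sim N(0,I_{|S|})$ and $\chi^2\sim\chi^2_{m+1}$ are independent.

LEMMA C.1. *W.h.p., $\min_B\ell_\tau(B)\le\Phi^*+o(n)$.*

*Proof of Lemma C.1.* Let $S$ minimize $\Phi$, and write $D=D_S$, $w=w_S$, $P=P_S$ and $Q=Q_S$. Call $j\in S$ weak if $\beta_j^{*2}\le KD/n$. Deleting all weak indices multiplies $D$ by at most $1+K$. By (P1), (P2) and minimality, there are $O(n\log K/L)=o(n)$ of them.

Let $U=(S\cup T)^c$, $b=\beta_U^*/\sqrt D$ and $\bar w=Pw/\sqrt D\sim N(0,I_m)$. Then $|U|\sim p$ and $\|b\|^2\le1-1/C_0$. We can write $PX_U=\bar wb^T+Z$, where $Z$ is independent of $\bar w$ and has independent $N(0,I-bb^T)$ rows. Rotate $\bar w$ onto the first axis. The first row of $PX_U$ becomes $a=\|\bar w\|b+z$, and the others form a matrix $W$. Here $z$ and the rows of $W$ are independent $N(0,I-bb^T)$ vectors.

Lemma B.1, with $(m,|U|)$ in place of $(n,p)$, remains valid for this $W$. Indeed, its event is invariant under sign changes of columns, so we may randomize the signs of $b$. Let $b',b''$ be two independent randomizations. The likelihood ratio of the mixture against the standard Gaussian law has second moment

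$$\mathbb E(1-\langle b',b''\rangle^2)^{-(m-1)/2}\le\mathbb Ee^{C_0m\langle b',b''\rangle^2/2}\le\Big(1-C_0m\sum_jb_j^4\Big)^{-1/2}\to1$$

by (C.1). The total variation distance therefore tends to zero.

Let $u_i$ be the resulting null vectors, with signs chosen so that $\langle b,u_i\rangle\ge0$. Sparsity and (C.1) give $\langle b,u_i\rangle=o(1)$. Given $W$, the $e^{m/2-o(n)}$ Gaussian variables $\langle z,u_i\rangle$ thus have variances at most $1$, and their pairwise differences have variances $2-o(1)$. By the Sudakov–Fernique inequality and Gaussian concentration, w.h.p. some $u=u_i$ has $\langle a,u\rangle\ge(1-o(1))\sqrt m$. Put

$$\gamma=\frac{\sqrt D\,\|\bar w\|}{\langle a,u\rangle}\,u,\qquad h=(QX_S)^{-1}Q(w-X_U\gamma).$$

Then $PX_U\gamma=Pw$, and w.h.p. $\|\gamma\|\le(1+o(1))\sqrt D$. Since $(Qw,QX_U)$ is independent of $(X_S,\gamma)$, (C.2) gives $\|h\|^2\le CD$ w.h.p. The vector $\beta$ equal to $\beta_S^*+h$ on $S$, to $\gamma$ on $U$ and to zero elsewhere solves $X\beta=y$. It is supported on a set $V$ of size $n+1$.

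Let $\tau_0=\sqrt{D/n}\,L^{-3L}\ge\tau$. Proposition 3.1(i) gives

$$\min_B\ell_\tau(B)\le\min_B\ell_{\tau_0}(B)\le\sum_{j\in V}\log(\tau_0+|\beta_j|)-\log\tau_0 .$$

Passing to $(m,|U|)$ changes $\Lambda$ into $\Lambda-\log(m/n)+o(1)$. By (B.1), the terms with $j\in U$, together with $-\log\tau_0$, sum to at most

$$\frac m2\log\frac Dn-m\Lambda+\frac m2\log\frac mn+o(n).$$

The terms with $j\in S$ exceed $\sum_{j\in S}\log(|\beta_j^*|+\sqrt{D/n})$ by at most

$$\sum_{j\in S}\frac{|h_j|}{|\beta_j^*|+\sqrt{D/n}}\le\|h\|\sqrt{\frac nD}\,\sqrt{o(n)+\frac nK}=o(n).$$

Adding the two bounds gives $\Phi(S)+o(n)$. □

For the converse, associate with each $B$ the deterministic quantities

$$S=\{j\in B:\beta_j^{*2}>KD_B/n\},\qquad A=B\setminus S,\qquad m=|A|,\qquad r=|A\cap T|.$$

The indices with $\beta_j^{*2}>KD_B/n$ form an initial segment of length at most $(1-c_0)n+C_0n/K$. At most $n/K$ of them lie outside $B$. Hence $S\subset T$, $m\ge(c_0-o(1))n$, and $S$ takes only $e^{o(n)}$ values as $B$ varies.

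Let $h=X_B^{-1}w_B$, so that $\beta_j^B=\beta_j^*+h_j$ on $B$ and $h_A=(P_SX_A)^{-1}P_Sw_B$. Define

$$v=\frac{\|P_Sw_B\|^2}{mD_B},\qquad x=\frac{\|P_Sw_B\|^2}{m\|h_A\|^2},\qquad \varsigma^2=D_B+\|h_A\|^2,\qquad t=\frac{h_S}\varsigma .$$

Then

$$\mathrm{PE}(\beta^B)=D_B\,(1+v/x)\,(1+\|t\|^2). \tag{C.3}$$

LEMMA C.2. *Fix $\delta>0$. For a sufficiently small constant $c_\delta>0$, put*

$$H_B=\begin{cases}c_\delta\,\mathbb I\big(\big|\|t\|^2-|S|/m\big|>\delta\big)&\text{if }\varsigma^2\le\sqrt KD_B,\\-2\log L&\text{otherwise.}\end{cases}$$

*W.h.p., simultaneously for all $B$,*

$$\ell_0(B)\ge\Phi(S,D_B)+r(L-3\log L)+\frac m2\{v-1+I(x)\}+nH_B-o(n). \tag{C.4}$$

*Proof of Lemma C.2.* Fix $B$. The reciprocal norm of a column of the inverse of a square matrix is the distance from one row to the span of the others. With rotation invariance, this shows that $mv\sim\chi_m^2$, $mx\sim\chi_1^2$ and the uniform direction of $h_A$ are independent. Thus

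$$h_A=sg_A,\qquad s^2=\frac{D_B}{mx},\qquad\|g_A\|^2=mv,$$

where $g_A\sim N(0,I_m)$ is independent of $x$. Moreover, $Q_S(w_B-X_Ah_A)/\varsigma$ is standard Gaussian given $(X_S,P_SX_A,P_Sw_B)$. So $t$ is independent of $(g_A,x)$ and has the law $g/\chi$ in (C.2).

Let $\theta=1-1/L$ and $F=\prod_{j\in S}|1+h_j/\beta_j^*|^{-\theta}$. We first show that

$$\mathbb E[Fe^{\theta nH_B}\mid g_A,x]\le e^{o(n)}. \tag{C.5}$$

Let $G\sim N(0,1)$, $a>0$ and $|u|\le1/4$. The region $|1+aG|<1/2$ contributes at most $2La^{-1}e^{-1/(16a^2)}$ to $\mathbb E[|1+aG|^{-\theta}e^{uG^2}]$. Outside that region the first factor is at most $2$, and it tends to $1$ as $a\to0$. Hence

$$\sup_a\mathbb E|1+aG|^{-\theta}\le CL,\qquad \mathbb E[|1+aG|^{-\theta}e^{uG^2}]\le(1+o(1))\,\mathbb Ee^{uG^2}\quad(a\le K^{-1/8}).$$

Given $\varsigma$ and $\chi$, the factors of $F$ are independent and have this form with $a_j=\varsigma/(\chi|\beta_j^*|)$. The first bound proves (C.5) when $\varsigma^2>\sqrt KD_B$.

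Now suppose $\varsigma^2\le\sqrt KD_B$. The event $\chi^2<nK^{-1/4}$ has probability at most $(CK^{-1/4})^{m/2}\le L^{-2n}$, so it is negligible by the first bound. Outside it, all $a_j\le K^{-1/8}$, and the second bound shows that $F$ has conditional mean at most $e^{o(n)}$. The event $|\|t\|^2-|S|/m|>\delta$ requires $\|g\|^2$ or $\chi^2$ to deviate from its mean by a constant multiple of $n$. Chernoff's argument and the second bound show that this event contributes at most $e^{-2c_\delta n}$ to the conditional mean of $F$, for some $c_\delta>0$. This proves (C.5).

A convolution of symmetric decreasing functions is largest at zero. Therefore, for every real $b$,

$$\mathbb E[|b+G|^{-\theta}e^{\theta G^2/2}]\le\frac{(2L)^{1/(2L)}\Gamma(1/(2L))}{\sqrt{2\pi}}=(1+o(1))\sqrt{2/\pi}\,L .$$

Also $\mathbb Ee^{\theta mx/2}=\sqrt L$. It follows that

$$Y_B=Fe^{\theta nH_B}e^{\theta m(v+x)/2}\prod_{j\in A}|\beta_j^B/s|^{-\theta}$$

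has mean at most $(\sqrt{2/\pi}\,L)^me^{o(n)}$.

Put $\omega=e^L/L^3$. For each $S$,

$$\sum_A\omega^{|A\cap T|}\le\frac{(p+\omega|T|)^m}{m!}\le\Big(\frac{ep}m\Big)^me^{n/L}.$$

Hence $\sum_B\omega^rY_B\exp\{-m\Lambda+m\log(m/n)\}$ has mean at most $e^{o(n)}$. By Markov's inequality and $\Lambda/\theta=\Lambda+1+o(1)$, w.h.p. every $B$ satisfies

$$\theta^{-1}\log Y_B\le m\Lambda+m-m\log(m/n)-r(L-3\log L)+o(n).$$

The left side equals

$$-\ell_0(B)+\sum_{j\in S}\log|\beta_j^*|+\frac m2\log\frac{D_B}{mx}+\frac m2(v+x)+nH_B .$$

Replacing $|\beta_j^*|$ by $|\beta_j^*|+\sqrt{D_B/n}$ changes the sum by at most $n/\sqrt K$. Rearranging gives (C.4). □

*Proof of Theorem 4.1.* Take $B=\widehat B$. All statements below hold w.h.p. By Lemma C.1,

$$\ell_0(B)\le\ell_\tau(B)\le\Phi^*+o(n). \tag{C.6}$$

Since $D_S\le(1+K)D_B$, (P1) gives $\Phi^*\le\Phi(S,D_B)+\frac n2\log(1+K)$. Comparing with (C.4), and using $v\ge0$ and $H_B\ge-2\log L$, we obtain $r\le nL^{-2/3}$.

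Hence $\widehat S=S\cup(A\cap T)\in\mathcal M$, and the pair $(S,\widehat S)$ belongs to a deterministic family of size $e^{o(n)}$. For each fixed pair $S\subset S'$ in that family, $P_Sw_{S'}\sim N(0,D_{S'}I_m)$. A union bound gives

$$\|P_Sw_{\widehat S}\|^2=(1+o(1))\,mD_{\widehat S}.$$

By (C.1), $\|\beta^*_{B\setminus T}\|^2\le C/L^2$. By Gaussian concentration and a union bound, every $n$-column submatrix of $X$ has operator norm at most $C\sqrt{nL}$. Thus $\|w_{\widehat S}-w_B\|^2\le Cn/L$, and

$$D_{\widehat S}=(1+o(1))D_B,\qquad v=1+o(1).$$

As $r\log K=o(n)$, (P1) and (P2) give $\Phi(\widehat S)=\Phi(S,D_B)+rL+o(n)$. Inequalities (C.4) and (C.6) now read

$$\Phi(\widehat S)+\frac m2I(x)+nH_B\le\ell_0(B)+o(n)\le\Phi^*+o(n). \tag{C.7}$$

If $\varsigma^2>\sqrt KD_B$, then $v/x>\sqrt K-1$, so $I(x)\ge\frac13\log K\gg\log L$. This contradicts (C.7), because $\Phi(\widehat S)\ge\Phi^*$.

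Hence $H_B\ge0$. Then (C.7) gives the first two assertions, together with $x=1+o(1)$ and $H_B=0$. The last equality says that $1+\|t\|^2$ is within $\delta$ of $n/m$. Since $\delta$ is arbitrary and $m\sim n-|\widehat S|$, (C.3) gives the third assertion. □

## APPENDIX D: PROOF OF COROLLARY 4.1

*Proof of Corollary 4.1.* By Theorem 4.1, it suffices to evaluate $R(S)$ when $\Phi(S)\le\Phi^*+o(n)$. Each null covariate raises $\Phi$ by $\Lambda-O(1)$ and leaves $D_S$ unchanged. So $S$ contains $o(n)$ of them, and we may delete them.

Let $S$ contain $i=(1-t)k$ true covariates. Put $d=D_S=1+st$, $b=\sqrt{ns/k}$ and $m=n-i$. Up to a term not depending on $S$, $2\Phi(S)$ equals

$$\phi(i)=(n-k)\log d+kt\log d+2i\log(\sqrt d+b)+2i\Lambda+m\log(m/n).$$

Use $d\ge t(1+s)$ in the second term and $d\ge1$ in the third. The last term has second derivative $O(1/n)$ in $i$. We obtain

$$\phi(i)\ge t\phi(0)+(1-t)\phi(k)+(n-k)G(t)-Ckt\log(1/t), \tag{D.1}$$

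where $G(t)=\log(1+st)-t\log(1+s)\ge0$. Moreover,

$$\phi(0)-\phi(k)=(n-k)\log(1+s)-2kL+o(n+kL).$$

Under either hypothesis, the modulus of this difference is at least $c\{n\log(1+s)+kL\}$.

Suppose $\liminf\Theta>1$. We have $Ckt\log(1/t)\le ctkL+o(n)$. Then (D.1) and $\phi(i)\le\phi(k)+o(n)$ force $t\log(1+s)\to0$ and $G(t)\to0$. Hence $t\to0$ and $d\to1$, so $R(S)\sim n/(n-k)$.

Suppose $\limsup\Theta<1$. Since $t\log(1/t)\le1-t$, (D.1) and $\phi(i)\le\phi(0)+o(n)$ force $t\to1$. Hence $R(S)\sim1+s$. □

## APPENDIX E: PROOF OF THEOREM 4.2

*Proof of Theorem 4.2.* By Assumption 3, only $O(N)$ coefficients have $\beta_j^{*2}>1/N$, and the squares of the others sum to $O(1)$. Thus Assumption 2 holds and $J^*=O(1)$. Also, for every $S$,

$$\sum_{j\in S}\log(1+\sqrt n|\beta_j^*|)\le\tfrac12|S|\log(4L)+O(N). \tag{E.1}$$

Consequently, uniformly over $\mathcal M$,

$$\frac2n\Phi(S)+\log n+2\Lambda=(1+o(1))\frac{|S|}N+\log D_S+o(1).$$

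We have $D_S\ge D(|S|)\ge1$, and the first inequality is an equality for initial segments. Therefore $\Phi(S)\le\Phi^*+o(n)$ implies $|S|=O(N)$ and

$$|S|/N+\log D_S\le J^*+o(1). \tag{E.2}$$

By Assumption 4, (E.2) implies $D_S\to d^*$. Part (i) now follows from Theorem 4.1.

For (ii), we show that a posterior draw $\beta'$ satisfies

$$\|\beta'-\beta_{\rm true}\|^2\xrightarrow{P}2(d^*-1). \tag{E.3}$$

Let $\varphi_a$ be the $N(0,aI_n)$ density and $\Pi$ the uniform law on signed permutations. The marginal likelihood is $Z=\int\varphi_1(y-X\beta')\,d\Pi$. By symmetry, we may take $\beta_{\rm true}=\beta^*$.

**The denominator.** Let $k$ minimize $J$. Generate a vector $\gamma$ by choosing $k$ positions uniformly and filling them independently with values $i/\sqrt n$, $i\in\mathbb Z$, having probabilities proportional to $(1+|i|)^{-2}$. Put $Z'=\mathbb E_\gamma\varphi_{D(k)}(y-X\gamma)$.

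Since $Z'$ is a density in $y$, the event $Z<Z'/n$ has marginal probability at most $1/n$. By invariance it has the same probability under $\beta^*$. Retain in $Z'$ only the vector obtained by rounding the first $k$ entries of $\beta^*$ toward zero. By (E.1), its mass is at least $e^{-kL-o(n)}$, and w.h.p. its squared residual is $(1+o(1))nD(k)$. Hence, w.h.p.,

$$Z\ge\exp\Big\{-\frac n2\big(J^*+\log(2\pi e)\big)-o(n)\Big\}. \tag{E.4}$$

**The numerator.** For a signed permutation sending $\beta^*$ to $\beta'$ and $T$ to $T'$, let $S=T\cap T'$. Regarding $\beta_S^*$ as a vector in $\mathbb R^p$, put

$$a=D_S,\qquad b=1+\|\beta'-\beta_S^*\|^2,\qquad q=\sum_{j\notin S}\beta_j^*\beta_j'.$$

Then $\|\beta'-\beta^*\|^2=a+b-2q-2$. For $1\le i\le\lceil n/\sqrt L\rceil$,

$$\Pi(|S|\ge i)\le\big(e|T|^2/(pi)\big)^i\le e^{-iL+o(n)}. \tag{E.5}$$

Given the unsigned permutation, $q$ is a Rademacher sum. By (C.1), its variance is at most $Caa'/(L^2n)$, where $a'=1+\|\beta'_{S^c}\|^2\le b$. By (E.5) and Hoeffding's inequality, the signed permutations with $|S|>n/\sqrt L$ or $q^2>ab/L$ have prior mass at most $e^{-cn\sqrt L}$. Since $\varphi_1\le1$, (E.4) shows that their posterior mass tends to zero.

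A union bound shows that w.h.p. $\|w_S\|^2=(1+o(1))nD_S$ for all $S\subset T$ with $|S|\le n/\sqrt L$. For each remaining $\beta'$, Gaussian conditioning gives

$$\mathbb E[\varphi_1(y-X\beta')\mid w_S]=\varphi_{b-q^2/a}\big((1-q/a)w_S\big).$$

When $w_S$ has the stated norm, this is at most

$$\exp\Big\{-\frac n2\big[\log(2\pi ea)+\min\{I(a/b),1\}-o(1)\big]\Big\}.$$

For $b\le10a$, this follows from $q/a=o(1)$ and $q^2/a=o(b)$. For $b>10a$, it follows by bounding the density by its value at zero.

Sum over $|S|$ using (E.5), apply Markov's inequality, and divide by (E.4). For every $\delta>0$, the posterior concentrates on

$$|S|/N+\log a+\min\{I(a/b),1\}\le J^*+\delta .$$

As in (E.2), this gives $a\to d^*$ and $b/a\to1$, and hence $q\to0$. This proves (E.3).

**The optimal error.** Given the data, the truth and posterior draws $\beta^1,\dots,\beta^M$ are independent and identically distributed. By (E.3), all their pairwise squared distances tend to $2(d^*-1)$. The average of the draws therefore has squared error tending to $(1+1/M)(d^*-1)$. Letting $M$ grow slowly gives an estimator with $\mathrm{PE}\to d^*$.

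Conversely, suppose that along a subsequence an estimator $\widetilde\beta$ has squared error at most $e_0$ with probability at least $c$. By Jensen's inequality, all $M$ draws lie within squared distance $e_0$ of $\widetilde\beta$ with probability at least $c^M$. But

$$\frac1M\sum_i\|\beta^i-\widetilde\beta\|^2\ge\frac1{2M^2}\sum_{i,i'}\|\beta^i-\beta^{i'}\|^2\xrightarrow{P}\Big(1-\frac1M\Big)(d^*-1).$$

Since $M$ is arbitrary, $e_0\ge d^*-1$. □
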